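\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\av}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}

\begin{document}

\title{The Arithmetic of Thresholds in Nonadaptive Semiquantitative Group Testing for Bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the choice of quantizers for pooled PCR tests, we study zero-error nonadaptive identification of at most $k$ bursts of positives, each of unknown length at most $\ell$, among $n\ge(2k\ell)^{12}$ subjects. Pools are ordinary subsets. A test reports its number $y$ of positives through $s$ thresholds, the first equal to $1$ and the last at most $k\ell$. For the uniform quantizer $\min\{s,\lceil y/\Delta\rceil\}$, we show that the order of the optimal number of tests depends on the continued fraction of the step $\Delta$. Up to factors polylogarithmic in $n$, this number is $k^2\ell/s$ for every fixed rational $\Delta>1$, but
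\[
k+k^{5/3}\ell/s+k^2\ell/s^{4/3}
\]
for almost every fixed $\Delta>1$. If the thresholds after the first are placed at random, one in each bin of a fixed integer width, then with high probability it is $k+k\ell/s+k^2\ell/s^2$, as for exact counts capped at $s$. The case $\ell=1$ covers arbitrary sets of positives. For one burst and arbitrary thresholds, we determine the number of tests within a factor $O(\log^2 2\ell)$.
\end{abstract}

\section{Introduction}

Group testing finds the positive members of a large population by testing pools of subjects~\cite{dorfman}. A scheme is \emph{nonadaptive} if all pools are chosen before any outcome is seen. In semiquantitative group testing (SQGT), introduced by Emad and Milenkovic~\cite{EM14,EM16}, a test locates the number of positives in its pool relative to thresholds $\eta_1<\dots<\eta_s$. This models quantized readings of quantitative PCR. A basic design question is which features of the thresholds determine the number of tests. General thresholds and consecutive positives are both listed as open directions in~\cite{CGM}.

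Colbourn~\cite{colbourn} showed that $\Theta(\ell+\log n)$ classical tests are needed to find one burst of at most $\ell$ consecutive positives. Later work treated a single threshold~\cite{CT} and several bursts~\cite{blocks}. Li, Gabrys, Sima, Shomorony and Milenkovic~\cite{source} brought SQGT to this problem. For one burst of \emph{known} length they gave schemes with about $\ell/(2\eta_s)+\log_{s+1}n$ tests, and suggested that for bursts the largest threshold matters more than fine quantization. For unknown length they treated the \emph{saturation} thresholds $1,\dots,s$.

For $k$ arbitrary positives among many subjects, Kowalski and Pajak~\cite{KP} proved that saturation requires $k+k^2/s^2$ tests, up to polylogarithmic factors. For a single large threshold, the bounds in~\cite{DM,CMM} are polynomially far apart. Klonowski, Kowalski and Pajak~\cite{KKP} studied general feedback functions, including parity, and exhibited two similar feedbacks that reveal identities and have very different costs. We know of no earlier near-tight bound for binary pools and a uniform quantizer with step greater than one and polynomially many levels, even without bursts.

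We consider at most $k$ bursts of unknown lengths at most $\ell$, with binary pools and $1=\eta_1<\dots<\eta_s\le k\ell$. Our contributions are as follows. The first two assume $n\ge(2k\ell)^{12}$ and hold up to factors polylogarithmic in $n$.
\begin{enumerate}
\item For the uniform quantizer with a fixed step $\Delta>1$, the optimal number of tests is
\[
\begin{cases}
k^2\ell/s,&\Delta\text{ rational},\\
k+k^{5/3}\ell/s+k^2\ell/s^{4/3},&\text{almost every }\Delta.
\end{cases}
\]
The second line also holds for every quadratic irrational. More generally, for steps bounded away from $1$ and $\infty$ we give a formula in terms of the continued fraction of $1/\Delta$, valid outside explicit transition windows (Theorem~\ref{thm:main}).
\item Thresholds placed at random in bins of a fixed integer width need, with high probability, $k+k\ell/s+k^2\ell/s^2$ tests. No $s$ thresholds with $\eta_s=O(s)$ do better (Theorems~\ref{thm:basic} and~\ref{thm:jitter}).
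\item For one burst and arbitrary thresholds, we determine the number of tests within a factor $O(\log^2 2\ell)$ (Theorem~\ref{thm:general}).
\end{enumerate}

Two consequences deserve mention. First, the conclusion of~\cite{source} about the largest threshold relies on the length being known: one burst of unknown length needs $\ell/s$ tests however large $\eta_s$ is. Second, for many bursts the number, range and spacing of the thresholds together do not determine the order of the answer. For $\ell=1$, the number of levels needed to reach a nearly linear number of tests is about $k$ for step $2$, about $k^{3/4}$ for step $\sqrt5$, and about $k^{1/2}$ for random thresholds in bins of width $2$.

The main tool for the lower bounds is a cloning lemma, which lets an adversary act as if a subject could be positive several times over. The upper bounds use groups of pools whose counts satisfy additive relations that force one of the counts onto a threshold. Our schemes are obtained by the probabilistic method, and we do not address decoding time.

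Section~\ref{sec:form} formulates the problem. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:main} gives the schemes and combines the two sides.

\section{Problem Formulation}\label{sec:form}

Write $[n]=\{1,\dots,n\}$, and let $\|t\|$ be the distance from $t$ to the nearest integer. Throughout, $d=k\ell$ and $n\ge\max\{d,3\}$.

\underline{Bursts}: A burst is a set of at most $\ell$ consecutive elements of $[n]$. The set of positives belongs to the family $\mathcal B$ of unions of $k$ bursts, which may be empty or adjacent. Its size is at most $d$, and $|\mathcal B|\le n^{2k}$.

\underline{SQGT measurements}: Let $\Th=\{\eta_1,\dots,\eta_s\}$ be a set of integers with $1=\eta_1<\dots<\eta_s\le d$, and let $Q(y)=|\{i:\eta_i\le y\}|$. If $S$ is the set of positives, a test of the pool $T\subseteq[n]$ returns $Q(|S\cap T|)$. The condition $\eta_1=1$ is needed to detect a lone positive, and thresholds above $d$ would never be reached.

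\underline{Correct detection}: A scheme is a list of pools whose outcomes distinguish every two members of $\mathcal B$. The least number of pools in a scheme is $m^*$.

For an integer $1\le y\le d$, put
\[
\Lambda(y)=\max_{1\le t\le y}t/Q(t),
\]
where $t$ ranges over integers. The notation $\tO$ hides a factor $\ln n\cdot\ln^{O(1)}(2d)$, the notation $\tOm$ hides a factor $\ln^{O(1)}(2d)$, and $\tTh$ means both.

\begin{definition}
The \emph{uniform thresholds} with real step $\Delta\ge1$ are $\eta_i=\lfloor(i-1)\Delta\rfloor+1$. For them, $Q(y)=\min\{s,\lceil y/\Delta\rceil\}$ and $s\le\eta_s\le s\Delta$.
\end{definition}

Step $1$ is saturation. For $\Delta>1$, put $\theta=1/\Delta$. Then, for integers $1\le y\le\eta_s$,
\begin{equation}\label{eq:phase}
y\in\Th\quad\Longleftrightarrow\quad\theta y\in(0,\theta]\pmod 1 .
\end{equation}
We consider steps in the range
\begin{equation}\label{eq:range}
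1+1/\Delta_0\le\Delta\le\Delta_0,
\end{equation}
where $\Delta_0\ge2$ is an arbitrary constant. Whenever (\ref{eq:range}) is assumed, other constants may depend on $\Delta_0$.

\begin{definition}
The \emph{jittered thresholds} with integer step $\Delta\ge1$, where $s\Delta\le d$, have $\eta_1=1$. For $i\ge2$, the $\eta_i$ are independent and uniform on $\{(i-1)\Delta+1,\dots,i\Delta\}$.
\end{definition}

Both uniform and jittered thresholds satisfy
\begin{equation}\label{eq:Lambda}
\Lambda(y)\le\max\{2\Delta,\,y/s\}.
\end{equation}

We use the Chernoff, Hoeffding and Bernstein inequalities, and the following two facts.

\begin{fact}[see \cite{khinchin}]\label{fact:cf}
Let $p_j/q_j$, $j\ge0$, be the convergents of the continued fraction of $\theta$, and let $\eps_j=|q_j\theta-p_j|$. These fractions are reduced, $1=q_0\le q_1<q_2<\cdots$, and
\[
1/(2q_{j+1})\le\eps_j\le1/q_{j+1},
\]
except that the last convergent of a rational number has $\eps_j=0$. For almost every $\theta$, and for every quadratic irrational, $q_{j+1}=O_\theta(q_j\ln^2 2q_j)$.
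\end{fact}

\begin{fact}\label{fact:irr}
If none of $t$ vectors in $\{0,1\}^w$ is an integer combination of the others, then $t=O(w\ln 2w)$. Indeed, their subset sums are distinct, so $2^t\le(t+1)^w$.
\end{fact}

\section{Lower Bounds}\label{sec:lower}

The first theorem collects elementary bounds, in the spirit of the counting and jamming arguments of~\cite{colbourn,source,KP}. The second contains the arithmetic obstruction.

\begin{theorem}\label{thm:basic}
For all thresholds, $m^*\ge\max\{\Lambda(d),\log_2n\}$. If $n\ge(2d)^{12}$, then also
\[
m^*=\tOm\Big(k+\frac ds+\frac{kd}{s\eta_s}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge(2d)^{12}$, and take uniform thresholds satisfying (\ref{eq:range}). Let $p/q$ be a reduced fraction with $\eps=|q\theta-p|\le1/q$. There is a constant $C_0=C_0(\Delta_0)$ such that:
\begin{enumerate}
\item[(a)] $m^*=\tOm\big(\frac ds\min\{q^2,k/q\}\big)$;
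\item[(b)] if $q^2\ge C_0\,\eps s\ln^2 2d$, then $m^*=\tOm\big(\frac{kd}{sq}\big)$.
\end{enumerate}
\end{theorem}

For step $2$, the idea behind Theorem~\ref{thm:lower} is to make all relevant counts even. This parity obstruction is familiar from splitting systems; see~\cite{CMM}. For an irrational step there is no exact modulus, and we must control many counts both modulo $q$ and as real numbers.

\subsection{Reduction to Live Pools}

We first prove the easy parts of Theorem~\ref{thm:basic}. For $t\le d$, the sets $\emptyset,[1],\dots,[t]$ belong to $\mathcal B$. Along this chain each outcome changes at most $Q(t)$ times, and some outcome must change at every step. Hence $m^*\ge\Lambda(d)\ge d/s$. On singletons every outcome is $0$ or $1$, so $m^*\ge\log_2n$. If $n\ge2k$, then $(s+1)^{m^*}\ge\binom nk\ge2^k$, so $m^*=\tOm(k)$.

All remaining bounds are at most $d^2$, and they are trivial for bounded $d$. A scheme remains a scheme when restricted to fewer subjects. In the rest of this section we may therefore assume that $d$ is large, that $n=(2d)^{12}$, and that we are given a scheme with $m\le d^2$ pools. Terms $o(1)$ refer to $d\to\infty$.

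Given a list of $w$ pools, let $\av_v\in\{0,1\}^{w+1}$ record which of them contain $v$, with an additional coordinate equal to $1$. Put $\av(X)=\sum_{v\in X}\av_v$. A set $X$ \emph{generates} $v$ if $\av_v$ is an integer combination of the vectors $\av_u$, $u\in X$.

\begin{lemma}\label{lem:live}
There are an interval $V$, an element $x\in V$, and a list of $w$ pools, called \emph{live}, with $1\le w\le2m\eta_s/d$. Each live pool contains $x$ and at most $\eta_s$ elements of $V$. Moreover:
\begin{enumerate}
\item[(P1)] for every $P\subseteq[n]\setminus V$ with $|P|\le k/2$, some live pool $T$ has $|T\cap(V\cup P)|\in\Th$;
\item[(P2)] relative to the live pools, any set containing all but fewer than $d^8$ elements of $[n]\setminus V$ generates every element of $V$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Work first with all $m$ pools. Repeat the following $d^8$ times: choose a minimal set of remaining subjects that generates all remaining subjects, and remove it. By Fact~\ref{fact:irr}, only $O(d^{10}\ln d)$ subjects are removed. Some interval of length $\lceil k/2\rceil\ell$ avoids them all. Each of the $d^8$ disjoint removed sets generates every element of this interval. This gives (P2) for any part $V$ of the interval and any sublist of pools.

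For $x$ in the interval, let $V_x$ be its initial part up to and including $x$. Call $T$ live for $x$ if $x\in T$ and $|T\cap V_x|\le\eta_s$. Each pool is live for at most $\eta_s$ elements. Hence some $x$ has $w\le2m\eta_s/d$ live pools. Take $V=V_x$.

For $P$ as in (P1), both $V\cup P$ and $(V\setminus\{x\})\cup P$ belong to $\mathcal B$, since each element of $P$ may be taken as a burst. A pool that distinguishes them contains $x$ and has $|T\cap(V\cup P)|\in\Th$. Such a pool is live. This proves (P1), and also $w\ge1$.
\end{IEEEproof}

From now on $\av_v$ refers to the live pools. In particular, $\av_x$ is the all-ones vector.

To finish the proof of Theorem~\ref{thm:basic}, note that by (P2) each live pool has at least $d^8$ elements outside $V$. Start with $P=\emptyset$. While some live pool has its count in $\Th$, add a new element of that pool to $P$. Counts never decrease, so each pool is treated at most $s$ times. By (P1), $ws>k/2$, and thus $m\ge kd/(4s\eta_s)$.

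\subsection{A Cloning Lemma}

Call $X\subseteq[n]$ \emph{clonable} if, for every set $F$ of at most $d$ subjects, some set $X'$ disjoint from $F$ has $\av(X')=\av(X)$. The additional coordinate ensures that $|X'|=|X|$.

The sunflower lemma~\cite{ER} produces disjoint sets with equal sums, but gives no control over those sums. We need most subsets of a small generating set to be clonable. The difficulty is that $\av(X)$ may reveal a few elements of $X$. We avoid it by first discarding the subjects about which a random sum carries too much information.

\begin{lemma}\label{lem:clone}
Every set $G_0$ of at least $d^8$ subjects has a subset $U$ of size $O(w\ln^2d)$ that generates at least half of $G_0$, and such that a uniformly random subset of $U$ is clonable with probability at least $1-1/d$.
\end{lemma}

\begin{IEEEproof}
A \emph{$\kappa$-sample} of a set $G$ is a multiset $\Pi$ in which the elements $v\in G$ have independent Poisson multiplicities $\xi_v$ of mean $\kappa$. For every nonnegative function $f$,
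\begin{equation}\label{eq:mecke}
\E[\xi_vf(\Pi)]=\kappa\,\E f(\Pi+v).
\end{equation}
Put $\mu=60w\ln d$ and $\kappa=\mu/|G_0|$. Since $w\le d^2$, we have $\mu=O(d^2\ln d)$ and $\kappa=O(d^{-6}\ln d)$.

\emph{Step 1: discarding subjects.} For $G\subseteq G_0$, let $h(G)$ be the entropy, in nats, of the sum $\av(\Pi)$ of a $\kappa$-sample of $G$. A nonnegative integer variable of mean at most $\mu$ has entropy at most $1+\ln(1+\mu)\le3\ln d$. Hence $h(G_0)\le3(w+1)\ln d\le\mu/10$.

Choose $G\subseteq G_0$ to minimize $h(G)-\kappa|G|$. Comparison with $G_0$ gives $|G|\ge0.9|G_0|$. Let $Y$ be the sum of a $\kappa$-sample of $G$. For $v\in G$, comparison with $G\setminus\{v\}$ gives
\begin{equation}\label{eq:info}
I(\xi_v;Y)=h(G)-h(G\setminus\{v\})\le\kappa .
\end{equation}

\emph{Step 2: hiding one subject.} Fix $v\in G$, and let $Y'=Y-\xi_v\av_v$. Mutual information is an average of divergences. Keeping only the term $\xi_v=1$ in (\ref{eq:info}), we obtain
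\[
D(Y'+\av_v\,\|\,Y)\le e^\kappa\le2 .
\]
Under the first of these two laws, the negative part of the log-likelihood ratio has mean at most $1$. Its positive part therefore has mean at most $3$, and exceeds $12$ with probability at most $1/4$. Thus $Y'$ lies with probability at least $3/4$ in the set
\[
E_v=\{y:\Pr(Y'=y)\le e^{12}\Pr(Y=y+\av_v)\}.
\]
The event $\mathcal E=\{\xi_v=0,\ Y\in E_v\}$ has probability at least $1/2$, and for all $y$,
\begin{equation}\label{eq:dom}
\Pr(\mathcal E,\ Y=y)\le e^{12}\Pr(Y=y+\av_v).
\end{equation}

Let $L=\lceil5\log_2d\rceil$. Let $\Pi$ now be the union of $L$ independent $\kappa$-samples of $G$, so that it is an $L\kappa$-sample, and put $Z=\av(\Pi)$. Except with probability $2^{-L}$, the event $\mathcal E$ occurs for one of the $L$ samples. Apply (\ref{eq:dom}) to each sample in turn, conditioning on the others. For every set $\mathcal Z$ of vectors this gives
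\begin{equation}\label{eq:shift}
\Pr(Z+\av_v\in\mathcal Z)\le2^{-L}+e^{12}L\Pr(Z\in\mathcal Z).
\end{equation}

\emph{Step 3: hiding the whole sample.} If $z$ is the sum of a set that is not clonable, choose a set $F(z)$ of at most $d$ subjects that meets every set with sum $z$. For other $z$, put $F(z)=\emptyset$. If $\Pi$ has no repeated element and is not clonable, then it meets $F(Z)$. By (\ref{eq:mecke}) and (\ref{eq:shift}),
\begin{align*}
\Pr(\Pi\text{ meets }F(Z))&\le L\kappa\sum_{v\in G}\Pr\big(v\in F(Z+\av_v)\big)\\
&\le L\mu2^{-L}+e^{12}L^2\kappa d .
\end{align*}
A repeated element occurs with probability at most $L^2\kappa\mu$. Altogether, $\Pi$ is a clonable set with probability at least $1-d^{-2}$.

\emph{Step 4: choosing $U$.} Let $U$ be a $2L\kappa$-sample of $G$. Keeping each point with probability $1/2$ gives a copy of $\Pi$. By Markov's inequality, with probability $1-o(1)$ the sample $U$ is a set whose random subset is clonable with probability at least $1-1/d$. Also $|U|\le4L\mu$ with probability $1-o(1)$.

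Let $N$ count the elements of $G$ that $U$ does not generate. We bound $N$ as in the sampling lemma of~\cite{GW}. By (\ref{eq:mecke}), $2L\kappa\,\E N$ is the expected number of points of $U$ that are not generated by the other points. Fact~\ref{fact:irr} bounds this number by $O(\mu)$. Hence $\E N=O(|G_0|/L)$, and $N\le0.4|G_0|$ with probability $1-o(1)$. Some $U$ has all the required properties.
\end{IEEEproof}

Apply Lemma~\ref{lem:clone} repeatedly to the subjects outside $V$ that are not yet generated, until fewer than $d^8$ remain. This produces $O(\ln d)$ disjoint sets $U_i$. From now on $U$ denotes their union. It is disjoint from $V$, it generates every element of $V$ by (P2), and
\begin{equation}\label{eq:U}
|U|=O(w\ln^3d).
\end{equation}

\begin{lemma}\label{lem:mult}
Suppose that $4q|U|\le k$, and fix integers $r_u$, $u\in U$. There are independent random integers $z_u\in[1,2q-1]$, with $z_u\equiv r_u\pmod q$ and $\E z_u=q$, such that with probability $1-o(1)$ some set $P\subseteq[n]\setminus V$ satisfies
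\[
\av(P)=\sum_{u\in U}z_u\av_u,\qquad|P|\le k/2 .
\]
\end{lemma}

\begin{IEEEproof}
Choose $z_u'$ uniformly from $\{0,\dots,q-1\}$. Let $z_u''$ be the element of this set for which $z_u=1+z_u'+z_u''\equiv r_u\pmod q$. Then $z_u''$ is also uniform, so $\E z_u=q$.

Let $J=\lfloor\log_2q\rfloor$. Put $c_j=2^j$ for $0\le j<J$ and $c_J=q-2^J$. These weights sum to $q-1$, and every integer from $0$ to $q-1$ is a subset sum. Independently for each $u$, choose a representation $z_u'=\sum_jc_jb_{uj}$, with $b_{uj}\in\{0,1\}$, uniformly among all such representations. Complementing all bits replaces $z_u'$ by $q-1-z_u'$ and preserves their joint distribution. So each $b_{uj}$ is a fair bit, and
\[
X_{ij}=\{u\in U_i:b_{uj}=1\}
\]
is a uniformly random subset of $U_i$. Define sets in the same way from the $z_u''$. There are $O(\ln^2d)$ sets in all, and with probability $1-o(1)$ all of them are clonable.

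In that event, start with $P=U$. For each of the sets, add $c_j$ copies with the same sum, where $j$ is its bit index. Choose each copy disjoint from the current $V\cup P$. The size of $P$ never exceeds $\sum_uz_u\le k/2$, so $|V\cup P|\le d$ throughout, and the copies exist.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\theta=p/q+\delta$, so that $|\delta|=\eps/q$. Put
\[
\gamma=\frac1{6(\Delta_0+1)},\qquad\lambda=20\gamma^{-2}\ln2d .
\]
By (\ref{eq:range}), $6\gamma\le\theta\le1-6\gamma$. Suppose that $4q|U|\le k$. We obtain a contradiction to (P1) in each of these cases:
\begin{enumerate}
\item[(i)] $\eps\eta_s<6\gamma$;
\item[(ii)] $q\ge\lambda$ and $|U|\le q^2/\lambda$;
\item[(iii)] $q\ge\lambda$ and $q^2\ge5\lambda\eps\eta_s$.
\end{enumerate}
This suffices, because $m\ge wd/(2\Delta_0s)$. Indeed, for $q\ge\lambda$, case (ii) and (\ref{eq:U}) give $w=\tOm(\min\{q^2,k/q\})$. For $q<\lambda$, the same bound follows from $w\ge1$. This proves (a). If $C_0$ is large, the hypothesis of (b) implies (i) when $q<\lambda$ and (iii) when $q\ge\lambda$. Hence $4q|U|>k$, which proves (b).

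\emph{Case (i).} Here $0<p<q$, and $|\delta|y<1/q$ for $y\le\eta_s$. Let $b=0$ if $\delta\le0$, and $b=1$ otherwise. Choose integers $r_u$ with $\sum_ur_u\av_u=b\av_x-\av(V)$. Lemma~\ref{lem:mult} gives a set $P$ for which every live count $y=|T\cap(V\cup P)|$ is congruent to $b$ modulo $q$. Moreover $y\ge2$, because $z_u\ge1$ and every live pool contains both $x$ and an element of $U$.

Suppose that $y\le\eta_s$. If $\delta\le0$, then $\theta y$ lies modulo $1$ in $(1-1/q,1]\subseteq(\theta,1]$. If $\delta>0$, then $\theta y\equiv p/q+\delta y\in(\theta,1)$. By (\ref{eq:phase}), no live count is a threshold.

\emph{Cases (ii) and (iii).} Take a real representation, to be specified below,
\begin{equation}\label{eq:rep}
\theta\,\av(V)+\delta q\,\av(U)=\sum_{v\in V\cup U}t_v\av_v .
\end{equation}
Round each $t_v$ to an adjacent multiple $g_v/q$ of $1/q$, independently and without bias, as in~\cite{RT}. If $t_v$ is within distance $e$ of a multiple of $1/q$, the rounding variance is at most $e/q$. Let $b/q$ be the multiple of $1/q$ nearest to $(1+\theta)/2$. Since $U$ generates $V$ and $p$ is invertible modulo $q$, there are integers $r_u$ with
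\[
p\sum_ur_u\av_u\equiv b\av_x-\sum_vg_v\av_v\pmod q .
\]
Choose the $z_u$ as in Lemma~\ref{lem:mult}. For a live pool $T$, the number $y=|T\cap V|+\sum_{u\in T\cap U}z_u$ satisfies, modulo $1$,
\begin{equation}\label{eq:error}
\theta y\equiv\frac bq+\!\!\sum_{v\in T\cap(V\cup U)}\!\!\Big(t_v-\frac{g_v}q\Big)+\!\sum_{u\in T\cap U}\!\delta(z_u-q).
\end{equation}
Both sums have independent centered terms of absolute value at most $1/q\le1/\lambda$; for the second sum we condition on the rounding. If such a sum has variance at most $2/\lambda$, Bernstein's inequality shows that its absolute value is below $\gamma$, except with probability
\[
2e^{-\gamma^2\lambda/5}=O(d^{-4}).
\]
When both sums are this small, $\theta y$ is at distance less than $3\gamma$ from $(1+\theta)/2$ modulo $1$. Then $y\notin\Th$ by (\ref{eq:phase}).

In case (ii), choose (\ref{eq:rep}) to be supported on $U$. Each sum in (\ref{eq:error}) has variance at most $|U|/q^2\le1/\lambda$.

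In case (iii), choose $t_v=\theta$ on $V$ and $t_u=\delta q$ on $U$. An element of $V$ contributes variance at most $\eps/q^2$ to the first sum. An element of $U$ contributes at most $\eps/q$ to either sum. Let $R=|T\cap U|$. If $R\le4\eta_s/q+\lambda$, each variance is at most
\[
\frac{\eps\eta_s}{q^2}+\frac{\eps R}q\le\frac{5\eps\eta_s}{q^2}+\frac\lambda{q^2}\le\frac2\lambda .
\]
If $R$ is larger, Hoeffding's inequality gives $y\ge Rq/2>\eta_s$, except with probability $e^{-R/8}=O(d^{-4})$. Again $y\notin\Th$.

There are at most $d^2$ live pools. In both cases, therefore, with probability $1-o(1)$ none of the numbers $y$ is a threshold, and the set $P$ of Lemma~\ref{lem:mult} realizes all of them as counts. This contradicts (P1). \hfill\IEEEQED

\section{Main Results}\label{sec:main}

We state three upper bounds and then the characterization for uniform thresholds. The proofs follow in the same order.

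\begin{theorem}\label{thm:general}
For all thresholds, $m^*=\tO(k\Lambda(d))$. For $k=1$,
\[
\max\{\Lambda(\ell),\log_2n\}\le m^*=O\big(\Lambda(\ell)\ln^22\ell+\ln n\big).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Take uniform thresholds satisfying (\ref{eq:range}). Let $p/q$ be a fraction, and put $\eps=|q\theta-p|$. There is a constant $c_0=c_0(\Delta_0)\in(0,1]$ such that, if $q^2\le c_0\eps s$, then
\[
m^*=\tO\Big(k+\frac ds\,(q^2+k\eps)\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:jitter}
With probability at least $1-1/(2d)$, the jittered thresholds with integer step $\Delta$ satisfy
\[
m^*=\tO\big(k\Delta+k\ell/s+k^2\ell/s^2\big).
\]
For fixed $\Delta$ and $n\ge(2d)^{12}$, this matches Theorem~\ref{thm:basic}. The case $\Delta=1$ is saturation and involves no random thresholds.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $n\ge(2k\ell)^{12}$, and take $s$ uniform thresholds with step $\Delta$ and $\eta_s\le k\ell$.
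\begin{enumerate}
\item For every fixed rational $\Delta>1$, $m^*=\tTh(k^2\ell/s)$.
\item For almost every fixed $\Delta>1$, and for every fixed quadratic irrational $\Delta>1$,
\[
m^*=\tTh\Big(k+\frac{k^{5/3}\ell}s+\frac{k^2\ell}{s^{4/3}}\Big).
\]
\item There is an absolute constant $c>0$ such that, for $\Delta=2g/(g+1)$ with an integer $2\le g\le cs$,
\[
m^*=\tTh\Big(k+\frac{k\ell}s+\frac{k^2\ell}{gs}\Big).
\]
\item For any $\Delta$ satisfying (\ref{eq:range}), let $j$ be the first index with $q_j^3\ge k$ or $q_j^2>c_0\eps_js$, and put $q_{-1}=0$. If $q_j^3\ge k$ or $q_j^2\ge C_0\eps_js\ln^22d$, then
\[
m^*=\tTh\Big(k+\frac{k\ell}s\Big(q_{j-1}^2+\frac k{q_j}\Big)\Big).
\]
\end{enumerate}
The implied constants depend on $\Delta$ in 1) and 2), are absolute in 3), and depend on $\Delta_0$ in 4).
\end{theorem}

\begin{remark}
Part 4) leaves out the transition windows, in which $q_j^3<k$ and $c_0<q_j^2/(\eps_js)<C_0\ln^22d$. The answer can change by a polynomial factor there: by 1) and 3), moving the step from $2$ by only $O(1/s)$ replaces the term $k^2\ell/s$ by $k^2\ell/s^2$. We also do not determine $m^*$ for uniform steps that grow polynomially with $d$.
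\end{remark}

\subsection{Proof of Theorem~\ref{thm:general}}

For distinct sets $S,S'$, write $a=|S\cap S'|$ and $r=|S\triangle S'|$.

\begin{lemma}\label{lem:far}
Let $\mathcal F$ be a family of sets of size at most $d$, and let $1\le y\le d$. Some $O(\Lambda(y)\ln2d\cdot\ln|\mathcal F|)$ pools distinguish all pairs from $\mathcal F$ with $a\le ry/2$. For $y=d$, they distinguish all pairs.
\end{lemma}

\begin{IEEEproof}
Include each subject in a pool independently with probability $t$. The pool distinguishes $S$ and $S'$ if, for some $j\in\Th$, it contains exactly one element of $S\triangle S'$ and exactly $j-1$ elements of $S\cap S'$. These events are disjoint, with probabilities
\[
f_j(t)=r\binom a{j-1}t^j(1-t)^{a+r-j}.
\]
Order $S\cup S'$ uniformly at random, and let $J$ be the position of the first element of $S\triangle S'$. The beta integral gives
\[
\int_0^1f_j(t)\,\frac{\mathrm dt}t=\Pr(J=j)=:\pi_j .
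\]
Since $\E(J-1)=a/(r+1)$ and $J\le d$, the pairs under consideration have $\Pr(J\le y)\ge1/2$. The sequence $\pi_j$ is nonincreasing, and $Q(j)\ge\min\{j,y\}/\Lambda(y)$. Summation by parts yields
\[
\sum_{j\in\Th}\pi_j=\sum_{j\ge1}(\pi_j-\pi_{j+1})Q(j)\ge\frac{\Pr(J\le y)}{\Lambda(y)}\ge\frac1{2\Lambda(y)} .
\]
As $\sum_jf_j(t)\le2dt$, the range $t<1/(8d^2)$ contributes at most $1/(4d)\le1/(4\Lambda(y))$ to this sum of integrals.

Now choose $t\in[1/(8d^2),1]$ with density proportional to $1/t$. The pool distinguishes each given pair with probability at least $1/(4\Lambda(y)\ln8d^2)$. Independent repetitions and a union bound finish the proof.
\end{IEEEproof}

Taking $\mathcal F=\mathcal B$ and $y=d$ gives the first assertion of Theorem~\ref{thm:general}. For $k=1$, the lower bound is in Theorem~\ref{thm:basic}. For the upper bound we use the sketch-and-refine method of~\cite{colbourn,source}.

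Cut $[n]$ into consecutive blocks of length $\ell$. For each bit of the block index and each value of that bit, pool all blocks having that value. A nonempty burst meets one block or two consecutive blocks. The outcomes reveal the bits on which their indices agree, and the values of those bits. This determines the blocks.

Next apply Lemma~\ref{lem:far} to the cyclic intervals of length at most $\ell$ in $\mathbb Z_{2\ell}$, and extend the pools periodically to $[n]$. Reduction modulo $2\ell$ is injective on two consecutive blocks. So these $O(\Lambda(\ell)\ln^22\ell)$ pools determine the burst. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:upper}}

A single random pool can miss the thresholds with constant probability. We use a group of related pools that is far less likely to miss them.

\begin{example}
Suppose that $\Th$ consists of the odd numbers below $b$ and the even numbers from $b$ to $\eta_s$. Let $y,z_1,z_2$ be positive integers. If $y$, $y+z_1$ and $y+z_2$ are below $b$, and $b\le y+z_1+z_2\le\eta_s$, then one of these four numbers is a threshold. Indeed, if the first three are even, so is the fourth. Only rough control of the counts is needed.
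\end{example}

\begin{definition}
A \emph{gadget} consists of positive numbers $\mu_0,\dots,\mu_D$ with $\sum_{j\ge1}\mu_j\le\mu_0=\eta_s/16$, and a family $\mathcal I$ of subsets of $[D]$. It has \emph{strength} $\beta>0$ if the following holds whenever $\eta_s/2\le A\le a<2A$. Place each of $a$ objects independently in cell $j$ with probability $\mu_j/A$, and in no cell with the remaining probability. Let $z_j$ be the cell counts. Then, except with probability $e^{-\beta}$,
\begin{equation}\label{eq:hit}
1+z_0+\sum_{j\in I}z_j\in\Th\quad\text{for some }I\in\mathcal I .
\end{equation}
\end{definition}

The next lemma groups pairs by the size of their symmetric difference, as is also done in~\cite{KKP}.

\begin{lemma}\label{lem:gadget}
For uniform or jittered thresholds, a gadget of strength $\beta$ gives
\[
m^*=\tO\Big(k\Delta+|\mathcal I|\,\frac d{\eta_s}\Big(1+\frac k\beta\Big)\Big).
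\]
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:Lambda}) and Lemma~\ref{lem:far} with $y=\min\{2\eta_s,d\}$, some $\tO(k\Delta)$ pools distinguish all pairs with $a<r\eta_s$. Group the other pairs by powers of two $A,R$ with $A\le a<2A$ and $R\le r<2R$. Fix one nonempty class.

In one \emph{trial}, place all subjects in cells independently, with probabilities $\mu_j/A$. For every $I\in\mathcal I$, test the union of cell $0$ and the cells in $I$. Call the trial \emph{useful} for $S\triangle S'$ if one element of this set lies in cell $0$ and no other element of it lies in any cell. Since $r\sum_j\mu_j/A\le r\eta_s/(8A)<1/4$, a trial is useful with probability at least $R\eta_s/(32A)$. A useful trial distinguishes the pair whenever the cell counts of $S\cap S'$ satisfy (\ref{eq:hit}).

Put $u=\lceil(12R+5k/\beta)\ln n\rceil$, and run $\lceil64Au/(R\eta_s)\rceil$ independent trials. A given symmetric difference has fewer than $u$ useful trials with probability at most $e^{-u/4}\le n^{-3R}$. There are at most $n^{2R}$ such differences.

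For a given pair, the placements of $S\cap S'$ are independent of those of $S\triangle S'$. So the probability that at least $u$ trials are useful and (\ref{eq:hit}) fails in all of them is at most $e^{-\beta u}\le n^{-5k}$. There are at most $n^{4k}$ pairs. The two union bounds sum to at most $2/n<1$.

Thus $O(|\mathcal I|(A/\eta_s)(1+k/\beta)\ln n)$ pools suffice for the class. There are $O(\ln^22d)$ classes.
\end{IEEEproof}

We now construct the gadget for Theorem~\ref{thm:upper}. We may assume that $\eps$ is below a sufficiently small constant. Otherwise the claim follows from Theorem~\ref{thm:general} and (\ref{eq:Lambda}).

By uniform approximation of a continuous minorant, there is a real trigonometric polynomial $f$ on $\mathbb R/\mathbb Z$ such that
\[
-1\le f\le\mathbf 1_{(0,1/\Delta_0]},\qquad\int f\ge\frac1{2\Delta_0}.
\]
Its degree $H\ge1$ depends only on $\Delta_0$. Let $D=C_1q^2$, where the constant $C_1\ge H$ is a sufficiently large multiple of $4$. Put
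\[
\mu_1=\dots=\mu_D=\frac1{8H\eps},\qquad c_0=\frac H{2C_1}.
\]
The hypothesis gives $D\mu_1\le s/16\le\mu_0$, as required.

Call a count \emph{central} if it lies in $[\mu_1/2,4\mu_1]$. Call $(z_0,\dots,z_D)$ \emph{regular} if its sum is less than $\eta_s$ and at least half of $z_1,\dots,z_D$ are central.

If more than half are not central, then some $D/4$ cells are all too small or all too large. Their total count is binomial, with mean at least $D\mu_1/4$, and is below half its mean or above twice its mean. The total count in all cells has mean at most $\eta_s/4$. Hence the counts fail to be regular with probability at most
\[
2^{D+1}e^{-D\mu_1/32}+(e/4)^{\eta_s}\le e^{-D\mu_1/64},
\]
where we used that $\eta_s\ge16D\mu_1$ and that $\mu_1$ is large.

It remains to choose $\mathcal I$ so that every regular vector satisfies (\ref{eq:hit}). If $z$ is central and $1\le h\le H$, then
\[
h\theta z=\frac{hzp}q\pm\frac{hz\eps}q,\qquad\frac1{16H}\le hz\eps\le\frac12 .
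\]
So $\|h\theta z\|\ge1/(16Hq)$. Fix a regular vector, choose $I\subseteq[D]$ uniformly, and let $y=1+z_0+\sum_{j\in I}z_j\le\eta_s$. Since $|\cos\pi t|\le e^{-4\|t\|^2}$,
\[
\big|\E e^{2\pi\mathrm ih\theta y}\big|=\prod_{j=1}^D|\cos\pi h\theta z_j|\le e^{-C_1/(128H^2)} .
\]
The Fourier coefficients of $f$ have modulus at most $1$. By (\ref{eq:phase}), for $C_1$ large,
\[
\Pr(y\in\Th)\ge\E f(\theta y)\ge\frac1{2\Delta_0}-2He^{-C_1/(128H^2)}\ge\frac1{4\Delta_0}.
\]
There are at most $(2d)^{D+1}$ regular vectors. A union bound gives a family $\mathcal I$ of size $O(q^2\ln2d)$ that works for all of them. The gadget has strength $\Omega(q^2/\eps)$, and Lemma~\ref{lem:gadget} completes the proof. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:jitter}}

We use the principle that a random set meets every large Hilbert cube, that is, every large translate of a set of subset sums; compare~\cite{CFS}. We may assume $s\ge C\ln^52d$ for a large absolute constant $C$. Otherwise Theorem~\ref{thm:general} and (\ref{eq:Lambda}) suffice.

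Let $D$ be the least integer with $2^D\ge4\Delta\ln^22d$. Then $2^D\le s\Delta\le d$. Consider nonnegative integer vectors $(z_0,\dots,z_D)$ for which the $2^D$ numbers $1+z_0+\sum_{j\in I}z_j$ are distinct and lie in $(\Delta,s\Delta]$. If $b_i$ of these numbers lie in the $i$th bin, they miss $\Th$ with probability
\[
\prod_{i=2}^s(1-b_i/\Delta)\le e^{-2^D/\Delta}\le e^{-4\ln^22d}.
\]
There are at most $(2d)^{D+1}\le e^{1.5\ln^22d}$ vectors. So, with probability at least $1-1/(2d)$, every such vector satisfies (\ref{eq:hit}), where $\mathcal I$ consists of all subsets of $[D]$. For $\Delta=1$ this always holds. Fix thresholds with this property.

Put $\gamma=1/(4D)$, $\rho=2(1+\gamma)/(1-\gamma)$, and $\mu_j=\mu_0\rho^{j-D-1}$ for $j\in[D]$. Then $\sum_{j\ge1}\mu_j\le\mu_0$. Since $\rho^D=O(2^D)$, every $\mu_j$ is $\Omega(s/\ln^22d)$.

Suppose that each cell count is within a factor $1\pm\gamma$ of its mean. Then $z_{j+1}\ge2z_j>0$ for $1\le j<D$, so the subset sums are distinct. Moreover $z_0>\Delta$ and $1+\sum_jz_j\le\eta_s$. Thus (\ref{eq:hit}) holds. By Chernoff's inequality, the supposition fails with probability at most
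\[
2(D+1)e^{-\gamma^2\mu_1/3}=e^{-\Omega(s/\ln^42d)} .
\]
Apply Lemma~\ref{lem:gadget} with $|\mathcal I|=O(\Delta\ln^22d)$, $\beta=\Omega(s/\ln^42d)$ and $\eta_s\ge s\Delta/2$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}}

In every part, Theorem~\ref{thm:basic} gives $m^*=\tOm(k+d/s)$, and Theorem~\ref{thm:general} with (\ref{eq:Lambda}) gives $m^*=\tO(kd/s)$.

1) Apply Theorem~\ref{thm:lower}(b) with $p/q=\theta$ and $\eps=0$.

2) Let $\nu=\min\{k,s\}$. The claim is that $m^*=\tTh(k+kd/(s\nu^{1/3}))$. By Fact~\ref{fact:cf}, we may assume $q_{j+1}=O(q_j\ln^22q_j)$.

For the lower bound, take the first $q_j$ with $q_j^3\ge\nu\max\{1,C_0\ln^22d\}$. Then $q_j=O(\nu^{1/3}\ln^32d)$. If $\nu=k$, use Theorem~\ref{thm:lower}(a). If $\nu=s$, use Theorem~\ref{thm:lower}(b), whose hypothesis follows from $\eps_j\le1/q_j$. Either way, $m^*=\tOm(kd/(sq_j))$.

For the upper bound, take the last $j$ with $q_j^2q_{j+1}\le c_0\nu/2$. If there is none, then $\nu$ is bounded and $\tO(kd/s)$ suffices. Otherwise $q_j^2\le c_0\eps_js$ and $q_j^2\le\nu^{2/3}\le k/\nu^{1/3}$. Maximality of $j$ gives $1/\eps_j\ge q_{j+1}=\tOm(\nu^{1/3})$. Now apply Theorem~\ref{thm:upper}.

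3) Here $\theta=(g+1)/(2g)$, and (\ref{eq:range}) holds with $\Delta_0=3$. Take $c=c_0/4$. Theorem~\ref{thm:upper}, with $p/q=1/2$ and $\eps=1/g$, gives the upper bound. Theorem~\ref{thm:lower}(b), with $p/q=\theta$ and $q\le2g$, gives the remaining term of the lower bound.

4) Theorem~\ref{thm:lower}(a) or (b), applied to $p_j/q_j$, gives $m^*=\tOm(kd/(sq_j))$. For $j=0$ this matches $\tO(kd/s)$. For $j\ge1$, minimality gives $q_{j-1}^3<k$ and $q_{j-1}^2\le c_0\eps_{j-1}s$. Applied to $p_{j-1}/q_{j-1}$, Theorem~\ref{thm:lower}(a) gives $m^*=\tOm(dq_{j-1}^2/s)$. Since $\eps_{j-1}\le1/q_j$, Theorem~\ref{thm:upper} gives the matching upper bound. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp. 436--440, 1943.

\bibitem{EM14}
A.~Emad and O.~Milenkovic, ``Semiquantitative group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp. 4614--4636, 2014.

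\bibitem{EM16}
A.~Emad and O.~Milenkovic, ``Code construction and decoding algorithms for semi-quantitative group testing with nonuniform thresholds,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp. 1674--1687, 2016.

\bibitem{CGM}
M.~Cheraghchi, R.~Gabrys, and O.~Milenkovic, ``Semiquantitative group testing in at most two rounds,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 1973--1978.

\bibitem{colbourn}
C.~J. Colbourn, ``Group testing for consecutive positives,'' \emph{Ann. Comb.}, vol.~3, no.~1, pp. 37--41, 1999.

\bibitem{CT}
H.~Chang and Y.-L. Tsai, ``Threshold group testing with consecutive positives,'' \emph{Discrete Appl. Math.}, vol.~169, 2014.

\bibitem{blocks}
T.~V. Bui, Y.~M. Chee, J.~Scarlett \emph{et~al.}, ``Group testing with blocks of positives,'' in \emph{Proc. IEEE ISIT}, 2022, pp. 1082--1087.

\bibitem{source}
Y.-H. Li, R.~Gabrys, J.~Sima, I.~Shomorony, and O.~Milenkovic, ``Finding a burst of positives via nonadaptive semiquantitative group testing,'' arXiv:2304.01365, 2023.

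\bibitem{KP}
D.~R. Kowalski and D.~Pajak, ``Efficient deterministic quantitative group testing for precise information retrieval,'' arXiv:2112.02427, 2021.

\bibitem{DM}
G.~De Marco, T.~Jurdzi\'nski, D.~R. Kowalski, M.~R\'o\.za\'nski, and G.~Stachowiak, ``Subquadratic non-adaptive threshold group testing,'' \emph{J. Comput. Syst. Sci.}, vol.~111, pp. 42--56, 2020.

\bibitem{CMM}
F.~Chung, N.~Matsumoto, and A.~Mazumdar, ``Lower bound on the size of splitting systems,'' arXiv:2611.11126, 2026.

\bibitem{KKP}
M.~Klonowski, D.~R. Kowalski, and D.~Pajak, ``Generalized framework for group testing: Queries, feedbacks and adversaries,'' arXiv:2112.01340, 2021.

\bibitem{khinchin}
A.~Ya. Khinchin, \emph{Continued Fractions}. University of Chicago Press, 1964.

\bibitem{ER}
P.~Erd\H{o}s and R.~Rado, ``Intersection theorems for systems of sets,'' \emph{J. London Math. Soc.}, vol.~35, pp. 85--90, 1960.

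\bibitem{GW}
B.~G\"artner and E.~Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, pp. 569--590, 2001.

\bibitem{RT}
P.~Raghavan and C.~D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol.~7, pp. 365--374, 1987.

\bibitem{CFS}
D.~Conlon, J.~Fox, and B.~Sudakov, ``Short proofs of some extremal results,'' \emph{Combin. Probab. Comput.}, vol.~23, pp. 8--28, 2014.

\end{thebibliography}

\end{document}
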